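# Least squares by piecewise polynomials when the input density may vanish: exact confidence and a critical smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study truncated least squares by piecewise polynomials of degree $K\ge1$ on uniform dyadic partitions of $[0,1)^d$. The responses are bounded. The input density has Hölder smoothness $\alpha\ge0$ (it is merely bounded when $\alpha=0$) and may vanish in any way. For error levels between a constant multiple of the usual bias and variance bound and a small constant, we determine the worst case probability of exceeding the level, up to constants in the exponent. It follows that the high probability rate on the approximation class $\mathcal A^s$, proved by Binev, Cohen, Dahmen and DeVore under a nondegeneracy assumption, holds for all such densities if and only if
$$s<s^*:=\frac12+\frac{\alpha}{2d}+\frac{1+\alpha}{4K}.$$
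For $s>s^*$, the worst case rate that $m$ observations give at every polynomial confidence level is $m^{-s^*/(2s^*+1)}$. No data dependent choice of the uniform refinement improves it.

## 1 Introduction

We consider how reliably least squares by piecewise polynomials recovers a regression function. Let $\rho$ be an unknown probability measure on $X\times[-1,1]$, where $X=[0,1)^d$, and let $\rho_X$ be its marginal on $X$. From a sample $\mathbf z$ of $m$ independent pairs $(x_i,y_i)$ with law $\rho$, one wants to estimate
$$f_\rho(x):=\mathbb E(y\mid x)\tag{1.1}$$
in the norm $\|\cdot\|$ of $L_2(X,\rho_X)$. We divide $X$ into $N$ cubes, fit a polynomial of degree at most $K$ on each cube by least squares, and truncate the result to $[-1,1]$.

In expectation, this estimator $f_{\mathbf z}$ needs no assumption on $\rho_X$. If $f_\rho$ is within $\varepsilon$ of a piecewise polynomial on the partition, then
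$$\mathbb E\|f_\rho-f_{\mathbf z}\|^2\le C(\varepsilon^2+N/m).\tag{1.2}$$
This is Theorem 11.3 of [9], with a logarithm removed in [15].

Estimates in probability are more delicate. For $K=0$ they hold for all marginals [1]. For $K=1$, Binev, Cohen, Dahmen and DeVore [2] gave a marginal with four atoms, depending on $m$, for which one rare observation ruins the fit. They therefore imposed their *Assumption A*. In an equivalent form, it asks that every dyadic cube $I$ have positive mass and that
$$\rho_X(I)\sup_I p^2\le C_A\int_Ip^2\,d\rho_X\tag{1.3}$$
for all polynomials $p$ of degree at most $K$. Let $\mathcal A^s$ be the class of functions approximable to order $N^{-s}$ on uniform partitions. Under Assumption A, and with $N$ suitably chosen, they proved for $f_\rho\in\mathcal A^s$ that each $\beta>0$ admits constants $\tilde c,C$ with
$$\mathbb P\Big\{\|f_\rho-f_{\mathbf z}\|>\tilde c\Big(\frac{\log m}m\Big)^{\frac s{2s+1}}\Big\}\le Cm^{-\beta}.\tag{1.4}$$
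They left undecided whether (1.4) needs the assumption (see the comment after Theorem 4.4 in [2]).

There is much room between the atomic example and Assumption A. Even the smooth density proportional to $e^{-1/x}$ violates (1.3), because its mass on $[0,h)$ concentrates within $O(h^2)$ of the right endpoint. We ask whether *regularity of the density, with no lower bound of any kind, can replace Assumption A, and how much regularity is needed*.

For $K\ge1$ and densities of Hölder smoothness $\alpha\ge0$, the answer is given by the number $s^*$ of the abstract.

- If $s<s^*$, then (1.4) holds, and the probability is at most $C\exp(-m^b)$ for some $b>0$.
- If $s=s^*$, the probability tends to zero for large $\tilde c$, but for some fixed $\rho$ it obeys no polynomial bound.
- If $s>s^*$, there is a fixed $\rho$ for which it does not tend to zero, whatever the value of $\tilde c$.

Thus (1.4) holds for every $s$ when the density has bounded derivatives of all orders. For bounded densities and $K=1$, it is guaranteed exactly when $s<3/4$, in every dimension. Raising the degree lowers the threshold.

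The exponent has a simple source. Suppose that almost all the mass of a cube of side $h$ lies in a slab of thickness $uh$. A polynomial of degree $K$ that is bounded on the slab can have size $u^{-K}$ elsewhere in the cube. One observation there then outweighs about $u^{-2K}$ observations in the slab. Smoothness of the density limits the damage, since the slab can carry mass at most of order $h^{d+\alpha}u^{1+\alpha}$. Our upper estimates show that nothing worse occurs.

Earlier positive results in probability typically control the local Gram matrices. This is done through (1.3) in [2], through covariance conditions on the cells in [14], and through the Christoffel function in [4, 5]. In [4] the approximation error is measured in the uniform norm. Pointwise rates for densities that vanish in a prescribed regular way are found in [8]. On the negative side, poor confidence of least squares is exhibited in [13], and of its truncated form in [15]. The latter paper also constructs a different estimator with exponential confidence for all marginals, so the loss studied here belongs to the method and not to the problem. We know of no earlier matching bounds for a class of densities without a lower bound.

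The main estimate is stated in §2. Its lower half is proved in §3 and its upper half in §4. In §5 we deduce the threshold and the saturation of the rate, and in §6 we return to Assumption A.

## 2 Least squares on dyadic partitions

### 2.1 The estimator and the classes

Fix $K\ge1$. Let $\Pi_K$ be the polynomials of total degree at most $K$, and let $\lambda:=\dim\Pi_K$. For a half-open dyadic cube $I\subset X$, let $p_{I,\mathbf z}$ be any measurably chosen minimizer of $\sum_{x_i\in I}(y_i-p(x_i))^2$ over $\Pi_K$. It is taken to be zero if $I$ contains no sample point. With $T(a):=\max\{-1,\min\{a,1\}\}$, the estimator on a partition $\Lambda$ is
$$f_{\mathbf z,\Lambda}:=\sum_{I\in\Lambda}T(p_{I,\mathbf z})\chi_I.\tag{2.1}$$
We write $\nu(I)$ for the fraction of the $x_i$ that lie in $I$.

Let $E_\Lambda(f)$ be the distance in $L_2(X,\rho_X)$ from $f$ to the piecewise polynomials on $\Lambda$. The uniform partition $\Lambda_j$ has $N=2^{jd}$ cubes of side $h=2^{-j}$, and $E_j:=E_{\Lambda_j}$. As in [2], the class $\mathcal A^s$, $s>0$, is defined by
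$$|f|_{\mathcal A^s}:=\sup_{j\ge0}2^{jds}E_j(f)<\infty.$$

For $\alpha>0$ put $\underline\alpha:=\lceil\alpha\rceil-1$. The $C^\alpha$ norm is the maximum of the sup norms of the derivatives of order at most $\underline\alpha$ and the $(\alpha-\underline\alpha)$-Hölder seminorms of those of order $\underline\alpha$. By $C^0$ we mean the bounded measurable functions with the sup norm. Let $\mathcal M(\alpha,B)$ be the set of $\rho$ whose marginal has a density $\omega$ with $\|\omega\|_{C^\alpha}\le B$.

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d,K,\alpha,B$. The symbol $\asymp$ denotes equivalence up to such constants.

### 2.2 The accuracy and confidence of the estimator

In the spirit of [6], define
$$\mathrm{AC}(m,j,\varepsilon,\eta):=\sup\Big\{\mathbb P\{\|f_\rho-f_{\mathbf z,\Lambda_j}\|>\eta\}:\ \rho\in\mathcal M(\alpha,B),\ E_j(f_\rho)\le\varepsilon\Big\}.$$
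Put $r:=2K/(1+\alpha)$ and
$$\Gamma:=\min\Big\{m\eta^2,\ (mh^{d+\alpha})^{\frac r{r+1}},\ (h^\alpha\eta^{-2})^r\Big\},\qquad H:=m\eta^2\min\Big\{1,\frac{\log(\eta/\varepsilon)}\Gamma\Big\}.\tag{2.2}$$

**Theorem 2.1.** *Let $K\ge1$, $\alpha\ge0$ and $B\ge B_0(d,\alpha)$. There are $c,C>0$ such that, whenever $m,j\ge1$, $\varepsilon>0$ and $C(\varepsilon+\sqrt{N/m})\le\eta\le c$,*
$$c\,e^{-CH}\le\mathrm{AC}(m,j,\varepsilon,\eta)\le C\,e^{-cH}.\tag{2.3}$$
*The upper bound requires neither $B\ge B_0$ nor $\eta\le c$.*

One may read $\Gamma$ as the number of ordinary observations that a single rare one can cancel. When $\Gamma$ is bounded, the tail is Gaussian. When $\Gamma=m\eta^2$, the failure probability is at least a fixed power of $\varepsilon/\eta$, however large the sample.

## 3 Counterexamples

For $g\in\Pi_K$, let $[g]$ be the sum of the absolute values of its monomial coefficients. Any fixed probability density $\varphi$ on $X$ satisfies
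$$\int_X\min\{g^2,\tfrac14\}\,\varphi\,dx\ge c_\varphi\min\{[g]^2,1\}.\tag{3.1}$$
This follows by compactness when $[g]=1$, and by scaling otherwise. We also have $|T(p)-a|\ge\min\{|p-a|,\frac12\}$ whenever $|a|\le\frac12$.

Suppose that $I$ contains sample points, with mean response $\bar y_I$. The mean of $p_{I,\mathbf z}$ over these points is also $\bar y_I$, so $\sup_I|p_{I,\mathbf z}-a|\ge|\bar y_I-a|$. Rescaling (3.1) gives
$$\int_I|T(p_{I,\mathbf z})-a|^2dx\ge c|I|(\bar y_I-a)^2,\qquad|a|\le\tfrac12.\tag{3.2}$$

### 3.1 Pure noise

Let $\rho_X$ be uniform and let the $y_i$ be random signs independent of the $x_i$, so that $f_\rho=0$. In the range of Theorem 2.1 we have $N\le m$. Hence
$$\mathbb E\sum_{I\in\Lambda_j}\nu(I)^2/|I|\le1+N/m\le2,$$
and this sum is at most $4$ with probability at least $1/2$. On that event, (3.2) and the Cauchy–Schwarz inequality show that the mean $\bar y$ of all responses satisfies
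$$\bar y^2\le4\sum_{\nu(I)>0}|I|\bar y_I^2\le C\|f_{\mathbf z,\Lambda_j}\|^2.$$
The standard lower bound for binomial tails gives $\mathbb P\{\bar y>a\}\ge ce^{-Cma^2}$ for $0<a\le1/4$. By independence,
$$\mathrm{AC}(m,j,\varepsilon,\eta)\ge ce^{-Cm\eta^2}.\tag{3.3}$$

### 3.2 Traps

The next construction spreads the atoms of [2, §3] into smooth bumps and uses the full degree $K$. Fix a $C^\infty$ probability density $\psi$ with compact support in $(0,\frac12)\times(0,1)^{d-1}$. On a cube $I=a+hX$ use coordinates $x=a+h(t,t')$, where $t\in[0,1)$ is the first coordinate. Call $(u,v,\kappa)$ *admissible* if
$$0<u\le\tfrac12,\qquad0<\kappa\le v\le h^{d+\alpha}u^{1+\alpha}.\tag{3.4}$$
We say that $\rho$ has a *trap* in $I$ if its density on $I$ is
$$\omega=\frac v{uh^d}\,\psi(t/u,t')+\frac\kappa{h^d}\,\psi(t-\tfrac12,t'),\tag{3.5}$$
and if $y=(t/u)^K$ on the support of the first term, the *slab*, while $y=0$ on the support of the second, the *spot*.

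The slab has mass $v$ and the spot has mass $\kappa$. The polynomial $p^0:=(t/u)^K$ satisfies
$$\int_I|f_\rho-p^0|^2d\rho_X\le\kappa u^{-2K}.\tag{3.6}$$
On each child of $I$, the function $f_\rho$ agrees $\rho_X$-almost everywhere with a polynomial.

We always place traps in disjoint cubes of the half $\{x_1<\frac12\}$. The remaining mass is given to a multiple of $\psi(x_1-\frac12,x_2,\dots,x_d)$, the *background*. There $y=0$ unless stated otherwise.

By (3.4), each bump has $C^\alpha$ norm at most $C(d,\alpha)$. The supports are disjoint, so at most two bumps enter any Hölder quotient. The resulting measure therefore lies in $\mathcal M(\alpha,B_0)$ for some $B_0(d,\alpha)\ge1$. This remains true for countably many traps, by passing to the limit in the partial sums.

**Lemma 3.1.** *Suppose that $\rho$ has traps with the same admissible parameters in $n$ cubes of $\Lambda_j$, and that $n\kappa\le\frac12$. Let $k$ be an integer with $nk\le m/2$ and $k(2u)^{-2K}>32mv$. There is an event, depending only on the $x_i$, of probability at least*
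$$\frac12\Big(\frac{m\kappa}{2k}\Big)^{nk}e^{-2mn\kappa},\tag{3.7}$$
*on which at least $n/2$ of these cubes $I$ satisfy*
$$\int_I|f_\rho-T(p_{J,\mathbf z})|^2d\rho_X\ge c_0v\tag{3.8}$$
*for every dyadic cube $J\supseteq I$ with $\rho_X(J\setminus I)=0$. Here $c_0=c_0(d,K)\le1$.*

**Proof.** *1. The event.* The probability that each spot receives exactly $k$ points is
$$\frac{m!}{(m-nk)!\,(k!)^n}\,\kappa^{nk}(1-n\kappa)^{m-nk}\ge\Big(\frac{m\kappa}{2k}\Big)^{nk}e^{-2mn\kappa}.$$
Given this, the total number of points in the slabs has mean at most $2mnv$. It is therefore at most $4mnv$ with conditional probability at least $1/2$. In that case at least $n/2$ slabs hold at most $8mv$ points each. Consider one of them.

*2. The fit is far from $p^0$.* Write $p_{J,\mathbf z}-p^0=g(t/u,t')$ with $g\in\Pi_K$, and suppose that $[g]\le1/2$. On the spot we have $t/u\ge1/(2u)\ge1$, so
$$p_{J,\mathbf z}\ge\tfrac12(t/u)^K\ge\tfrac12(2u)^{-K}.$$
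The sum of squared residuals is then at least $k(2u)^{-2K}/4>8mv$. The zero polynomial has sum at most $8mv$, a contradiction. Hence $[g]>1/2$.

*3. The error on the slab.* There $f_\rho=p^0\in[0,\frac12]$. The left side of (3.8) is thus at least $v\int\min\{g^2,\frac14\}\psi$, and (3.1) applies. $\square$

**Lemma 3.2.** *There is a constant $\Gamma_0$ with the following property. Let $j\ge1$, $0<3\varepsilon\le\eta\le c$ and $\Gamma\ge\Gamma_0$. Then there are admissible $(u,v,\kappa)$ and an integer $n$ with*
$$n\le\min\{N/2,\ Cm\eta^2/\Gamma\},\qquad n(v+\kappa)\le C\eta^2,\qquad n\kappa u^{-2K}=\varepsilon^2,$$
*such that every $\rho$ having these traps in $n$ cubes of $\Lambda_j$ satisfies*
$$\mathbb P\{\|f_\rho-f_{\mathbf z,\Lambda_j}\|>\eta\}\ge\tfrac12(\varepsilon/\eta)^{Cm\eta^2/\Gamma}.\tag{3.9}$$

**Proof.** Put $C_1:=4/c_0$ and $\Gamma_0:=(2^{2+\alpha}C_1)^r$. Define the parameters by
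$$v=\max\Big\{\frac\Gamma m,\frac{2C_1\eta^2}N\Big\},\qquad n=\Big\lceil\frac{C_1\eta^2}v\Big\rceil,\qquad(2u)^{-2K}=\frac\Gamma{\Gamma_0},$$
$$k=\Big\lfloor\frac{32\Gamma_0mv}\Gamma\Big\rfloor+1,\qquad\kappa=\frac{\varepsilon^2u^{2K}}n.$$
Since $\Gamma\le m\eta^2$ and $N$ is even, we have $v\le C_1\eta^2$ and $n\le N/2$. It follows that $C_1\eta^2\le nv\le2C_1\eta^2$, and in particular $\kappa\le v$.

The last two terms in the definition of $\Gamma$ give $h^{d+\alpha}\Gamma^{-1/r}\ge\max\{\Gamma/m,\eta^2/N\}$. Therefore
$$h^{d+\alpha}u^{1+\alpha}=2C_1h^{d+\alpha}\Gamma^{-1/r}\ge v,$$
and the parameters are admissible.

As $mv\ge\Gamma$, we have $nk\asymp m\eta^2/\Gamma$ and $m\kappa/k\asymp\varepsilon^2/\eta^2$. For small $c$ the hypotheses of Lemma 3.1 hold, and (3.7) is at least the right side of (3.9). On the event of that lemma the squared error is at least $c_0nv/2>\eta^2$. $\square$

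**Proof of the lower bound in Theorem 2.1.** If $\Gamma<\Gamma_0$, then $H\asymp m\eta^2$ and (3.3) suffices. Otherwise, complete the traps of Lemma 3.2 by the background. By (3.6) we have $E_j(f_\rho)\le\varepsilon$. The larger of (3.3) and (3.9) gives the claim. $\square$

## 4 Upper estimates in probability

The upper bound comes from a statement about general marginals. Let $\Lambda$ be any partition of $X$ into $N$ dyadic cubes, and let $L\ge1$, $v\ge0$, $C_0\ge1$.

**Assumption S.** *For each $I\in\Lambda$ and each $p\in\Pi_K$ with $\sup_I|p|>L$,*
$$\rho_X(I)\le v+C_0\int_I(|p|-1)_+^2\,d\rho_X.\tag{4.1}$$

In words, a steep polynomial can be close to a bounded function only on a cube of small mass.

**Theorem 4.1.** *Let Assumption S hold, and let $E_\Lambda(f_\rho)\le\varepsilon$. There are $c,C>0$, depending only on $\lambda$ and $C_0$, such that for $\eta\ge C(\varepsilon+\sqrt{N/m})$,*
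$$\mathbb P\{\|f_\rho-f_{\mathbf z,\Lambda}\|>\eta\}\le Ce^{-cm\eta^2}+C(\varepsilon/\eta)^{c\eta^2/D}\tag{4.2}$$
*in each of the following cases:*

1. *$D=\eta^2$;*
2. *$D=\max\{L^2/m,\ v\}$;*
3. *$D=L^2/m$, provided that $Nv\le c\eta^2$.*

### 4.1 Reduction to the empirical approximation error

Define
$$R:=\sum_{I\in\Lambda}\ \min_{q\in\Pi_K}\frac1m\sum_{x_i\in I}|f_\rho(x_i)-q(x_i)|^2.$$

**Lemma 4.2.** *For every $\rho$ and every $t>0$, with probability at least $1-2e^{-t}-e^{-m/6}$,*
$$\|f_\rho-f_{\mathbf z,\Lambda}\|^2\le C(\lambda)\Big(R+\frac{N+t}m\Big).\tag{4.3}$$

With $N\log m$ in place of $N$, this follows from the methods of [9, Chapter 11]. To avoid the logarithm we combine the leave-one-out use of leverages in [7, 15] with the block splitting familiar from median-of-means arguments.

**Proof.** Extend the sample to an infinite one. Let $m'$ be an independent Poisson variable of mean $m/2$, so that $\mathbb P\{m'>m\}\le e^{-m/6}$. The points $x_1,\dots,x_{m'}$ form independent Poisson processes on the cubes of $\Lambda$. Let $V_I$ be the span of $\Pi_K$ and $f_\rho$ on $I$. The variables
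$$Y_I:=\sup_{g\in V_I}\Big[\frac m{32(\lambda+1)}\int_I\min\{g^2,1\}\,d\rho_X-\sum_{i\le m',\ x_i\in I}g(x_i)^2\Big]$$
are independent and nonnegative. We claim that
$$\mathbb P\{Y_I>b\}\le e^{-b/8},\qquad b=1,2,\dots\tag{4.4}$$

Split the process on $I$ at random into $b$ independent blocks, each a Poisson process of intensity $\frac m{2b}\rho_X$. For one block, let $S(g)$ be the sum of $g^2$ over its points, and put
$$\ell(x):=\sup\{g(x)^2:\ g\in V_I,\ S(g)\le1\}\in[0,\infty].$$
Add $x$ to the block and consider the orthogonal projector onto the vectors of values of $V_I$ at the resulting points. Its diagonal entry at $x$ is $\ell(x)/(1+\ell(x))$, read as $1$ if $\ell(x)=\infty$. Its trace is at most $\lambda+1$. Mecke's formula [12, Theorem 4.1] expresses the expected sum over the points of a Poisson process as an integral over one added point. Here it gives
$$\frac m{2b}\,\mathbb E\int_I\frac\ell{1+\ell}\,d\rho_X\le\lambda+1.$$

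Call the block *good* if $\int_I\min\{\ell,1\}\,d\rho_X\le16(\lambda+1)b/m$. Since $\min\{\ell,1\}\le2\ell/(1+\ell)$, this has probability at least $3/4$. For all $g\in V_I$ we have $\min\{g^2,1\}\le\min\{\ell,1\}(1+S(g))$, so a good block satisfies
$$\int_I\min\{g^2,1\}\,d\rho_X\le\frac{16(\lambda+1)b}m\,(1+S(g)).$$
By Hoeffding's inequality, at least $b/2$ blocks are good with probability at least $1-e^{-b/8}$. Summing over the good blocks then gives $Y_I\le b$, which proves (4.4).

It follows that $\mathbb Ee^{Y_I/16}\le C$. Hence $\sum_IY_I\le C(N+t)$ with probability at least $1-e^{-t}$.

Now take $g_I:=f_\rho-p_{I,\mathbf z}$, for which $|f_\rho-T(p_{I,\mathbf z})|^2\le4\min\{g_I^2,1\}$. When $m'\le m$, we obtain
$$m\|f_\rho-f_{\mathbf z,\Lambda}\|^2\le128(\lambda+1)\Big(\sum_IY_I+\sum_I\sum_{i\le m,\ x_i\in I}g_I(x_i)^2\Big).$$
The double sum equals $mR+|Q\xi|^2$. Here $\xi_i:=y_i-f_\rho(x_i)$, and $Q$ is the orthogonal projector of $\mathbb R^m$ onto the vectors of values of piecewise polynomials.

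Condition on the $x_i$ and let $G$ be an independent standard Gaussian vector. As in [10], Hoeffding's lemma gives
$$\mathbb Ee^{|Q\xi|^2/4}=\mathbb Ee^{\langle\xi,QG\rangle/\sqrt2}\le\mathbb Ee^{|QG|^2/4}\le2^{\lambda N/2}.$$
So $|Q\xi|^2\le C(N+t)$ with probability at least $1-e^{-t}$, and (4.3) follows. $\square$

### 4.2 Proof of Theorem 4.1

We may assume that $\eta\le2$. Apply Lemma 4.2 with $t=am\eta^2$, where $a:=1/(5C(\lambda))$. If the constant in the condition on $\eta$ is large, then $N\le am\eta^2/2$, and it remains to bound $\mathbb P\{R>3a\eta^2\}$. Since $\mathbb ER\le\varepsilon^2$, Markov's inequality settles case 1.

Let $p_I$ be a best approximation to $f_\rho$ from $\Pi_K$ in $L_2(I,\rho_X)$, with squared error $e_I$. Thus $\sum_Ie_I\le\varepsilon^2$. Call $I$ *light* if $\rho_X(I)\le2v$, and *heavy* otherwise. We define a function $W$ on $X$ cube by cube.

On a heavy cube put $q_I:=p_I$ if $\sup_I|p_I|\le L$, and $q_I:=0$ otherwise. In the second case, (4.1) and the inequality $(|p_I|-1)_+\le|f_\rho-p_I|$ give $\rho_X(I)\le2C_0e_I$. In both cases, $W:=|f_\rho-q_I|^2/m$ satisfies
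$$W\le4L^2/m,\qquad m\int_IW\,d\rho_X\le2C_0e_I.$$
The contribution of $I$ to $R$ is at most $\sum_{x_i\in I}W(x_i)$.

On a light cube put $W:=\min\{|f_\rho-p_I|^2/m,\ 4v\}$. Compare with both $q=p_I$ and $q=0$, and use the subadditivity of $\min\{\cdot,4v\}$. The contribution of $I$ to $R$ is at most
$$\min\Big\{\frac1m\sum_{x_i\in I}|f_\rho-p_I|^2(x_i),\ \nu(I)\Big\}\le\sum_{x_i\in I}W(x_i)+(\nu(I)-2\rho_X(I))_+.$$

Altogether,
$$R\le\sum_{i=1}^mW(x_i)+\max_U\big(\nu(U)-2\rho_X(U)\big),\tag{4.5}$$
where $U$ runs over the $2^N$ unions of cubes of $\Lambda$. For each $U$ we have $\mathbb Ee^{m\nu(U)}\le e^{2m\rho_X(U)}$. The maximum therefore exceeds $a\eta^2$ with probability at most $2^Ne^{-am\eta^2}\le e^{-am\eta^2/2}$.

In case 2, the $W(x_i)$ are independent, lie in $[0,4D]$, and have total mean at most $2C_0\varepsilon^2$. Chernoff's bound gives
$$\mathbb P\Big\{\sum_iW(x_i)>a\eta^2\Big\}\le\Big(\frac{2eC_0\varepsilon^2}{a\eta^2}\Big)^{a\eta^2/(4D)}\le(\varepsilon/\eta)^{a\eta^2/(4D)},$$
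which proves (4.2).

In case 3, set $W:=0$ on the light cubes and use only $q=0$ there. This adds at most $4Nv\le a\eta^2$ to the right side of (4.5). Now $W\le4L^2/m$, and the same argument applies. $\square$

### 4.3 Smooth densities

**Lemma 4.3.** *Let $\rho\in\mathcal M(\alpha,B)$ and $L\ge L_0:=2\cdot8^K$. Then Assumption S holds on $\Lambda_j$ with $C_0=C_0(d,K,\alpha)$ and $v=Ch^{d+\alpha}L^{-2/r}$.*

**Proof.** We use the Remez inequality. If $P$ is a univariate polynomial of degree at most $n$, and $S$ is a subset of positive measure of an interval $J$, then
$$\sup_J|P|\le(4|J|/|S|)^n\sup_S|P|.\tag{4.6}$$
Following Brudnyi and Ganzburg [3], we reduce to one variable along rays.

Let $x_0\in I$ satisfy $|p(x_0)|>L$. For a unit vector $\theta$, let $\ell\le\sqrt d\,h$ be the length of the part of the ray $x_0+t\theta$ that lies in $I$. On $[0,\ell)$ put
$$P(t):=p(x_0+t\theta),\qquad w(t):=\omega(x_0+t\theta)\,t^{d-1},\qquad S:=\{|P|\le2\}.$$
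By (4.6),
$$|S|\le\sigma:=4\ell(2/L)^{1/K}\le\ell/2.$$
The set $S$ has at most $K+1$ components. Each lies in an interval $J\subset[0,\ell)$ of length $2\sigma$, and $G:=J\setminus S$ has measure at least $|J|/2$.

By Taylor's formula there is a polynomial $\pi$ of degree at most $\lceil\alpha\rceil+d$ with $|w-\pi|\le CBh^{d-1}\sigma^\alpha$ on $J$. When $\alpha=0$ we take $\pi=0$. On at least half of $G$, the function $|\pi|$ is at most twice its mean over $G$. So (4.6) yields $\int_J|\pi|\le C\int_G|\pi|$, and therefore
$$\int_Jw\le C\int_Gw+CBh^{d-1}\sigma^{1+\alpha},$$
with $C$ independent of $B$. Sum over the components of $S$ and integrate over $\theta$. This gives
$$\rho_X(I)\le C_0\,\rho_X(I\cap\{|p|>2\})+CBh^{d+\alpha}L^{-(1+\alpha)/K}.$$
Since $(|p|-1)_+^2\ge1$ where $|p|>2$, this implies (4.1). $\square$

**Proof of the upper bound in Theorem 2.1.** We distinguish which term attains the minimum defining $\Gamma$.

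If it is the first, use case 1 of Theorem 4.1.

If it is the second, take $L^2=\max\{\Gamma,L_0^2\}$ in Lemma 4.3. Then $v\le Ch^{d+\alpha}\Gamma^{-1/r}=C\Gamma/m$, and we use case 2.

If it is the third, take $L^2=C_2\max\{\Gamma,1\}$. Then $Nv\le CC_2^{-1/r}\eta^2$, and for large $C_2$ we may use case 3.

In every case $D\le C\max\{\Gamma,1\}/m$. As $\log(\eta/\varepsilon)\ge1$, both terms of (4.2) are at most $Ce^{-cH}$. $\square$

## 5 Learning on uniform partitions

In this section constants may also depend on $s$. Note that $2s^*=1+\alpha/d+1/r$.

### 5.1 The critical smoothness

For $m\ge2$ we take the estimator of [2, Theorem 4.4]. Thus $f_{\mathbf z}:=f_{\mathbf z,\Lambda_j}$, where $j=j(m)$ is the least integer with $2^{jd(2s+1)}\ge m/\log m$. Put
$$\delta_m:=\Big(\frac{\log m}m\Big)^{\frac s{2s+1}},\qquad P_m(\tilde c):=\mathbb P\{\|f_\rho-f_{\mathbf z}\|>\tilde c\,\delta_m\},\qquad\gamma:=\frac1{r+1}=\frac{1+\alpha}{2K+1+\alpha}.$$

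**Theorem 5.1.** *Let $K\ge1$ and $\alpha\ge0$.*

*(i) Let $\rho\in\mathcal M(\alpha,B)$ and $f_\rho\in\mathcal A^s$. There are $\tilde c,b,c,C>0$, depending also on $|f_\rho|_{\mathcal A^s}$, such that*
$$P_m(\tilde c)\le Ce^{-m^b}\quad\text{if }s<s^*,\qquad\quad P_m(\tilde c)\le Ce^{-c(\log m)^\gamma}\quad\text{if }s=s^*.$$

*(ii) For each $s\ge s^*$ there is one measure $\rho\in\mathcal M(\alpha,B_0)$, with $f_\rho\in\mathcal A^s$ and $y=f_\rho(x)$ almost surely, that has the following property. For every $\tilde c>0$ there is a constant $C(\tilde c)$ such that, for infinitely many $m$,*
$$P_m(\tilde c)\ge e^{-C(\tilde c)(\log m)^\gamma}\quad\text{if }s=s^*,\qquad\quad P_m(\tilde c)\ge e^{-C(\tilde c)}\quad\text{if }s>s^*.$$

*Consequently, (1.4) holds for every $\rho$ with a $C^\alpha$ density and $f_\rho\in\mathcal A^s$ if and only if $s<s^*$.*

**Proof.** We have $m\asymp N^{2s+1}\log m$ and $c\delta_m\le N^{-s}\le\delta_m$. Let $\eta$ be a fixed multiple of $\delta_m$. With constants depending on that multiple, the three terms defining $\Gamma$ are of the orders
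$$N\log m,\qquad N^{1+2(1-\gamma)(s-s^*)}(\log m)^{1-\gamma},\qquad N^{r+1+2r(s-s^*)}.$$
For large $m$, it follows that
$$\frac{m\eta^2}\Gamma\ \begin{cases}\ge m^{b'}\ \text{ for some }b'>0,&s<s^*,\\ \asymp(\log m)^\gamma,&s=s^*,\\ =1,&s>s^*.\end{cases}\tag{5.1}$$
Part (i) is now Theorem 2.1 with $\varepsilon=(1+|f_\rho|_{\mathcal A^s})\delta_m$ and $\eta$ a large multiple of $\varepsilon$. We prove (ii) in two steps.

*1. The measure.* Choose disjoint dyadic cubes $Q_1,Q_2,\dots$ in $\{x_1<\frac12\}$. Choose positive integers $a_1,a_2,\dots$ so that every positive integer occurs infinitely often. At stage $i$ we apply Lemma 3.2 with a large sample size $m_i$ and with
$$j_i=j(m_i),\qquad\varepsilon_i=2^{-j_ids},\qquad\eta_i=3a_i\delta_{m_i}.$$
This is allowed for large $m_i$, because $\Gamma\to\infty$ when $s\ge s^*$.

The lemma provides $n_i\le C(a_i)\log m_i$ traps, of total mass at most $Ca_i^22^{-2j_ids}$. Fix an integer $g_i\ge0$, depending on $a_i$ but not on $m_i$, such that this mass is at most $2^{-2l_ids}$, where $l_i:=j_i-g_i$. Take $m_i$ so large that (5.1) applies and

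- $l_i>j_{i-1}$, where $j_0:=0$;
- $Q_i$ contains at least $n_i$ cubes of $\Lambda_{l_i}$;
- the mass of the stage is at most $2^{-i-1}$.

Place the traps in cubes of $\Lambda_{j_i}$ inside $Q_i$, no two in the same cube of $\Lambda_{l_i}$. After all stages, add the background.

Since $\eta_i/\varepsilon_i\le Ca_i$, the stated lower bounds follow from (3.9) and (5.1). They hold along those $m_i$ for which $a_i=\lceil\tilde c\rceil$.

*2. Membership in $\mathcal A^s$.* Fix a level $j$. We build an approximation on $\Lambda_j$.

If $j>j_i$, then $f_\rho$ is reproduced exactly on $Q_i$. If $l_i\le j\le j_i$, which happens for at most one $i$, each cube of $\Lambda_j$ in $Q_i$ contains at most one trap. By (3.6), the squared error on $Q_i$ is then at most $\varepsilon_i^2\le2^{-2jds}$. Everywhere else we approximate by zero. Hence
$$E_j(f_\rho)^2\le2^{-2jds}+\sum_{i:\,l_i>j}2^{-2l_ids}\le C2^{-2jds}.\qquad\square$$

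For $s<s^*$ the logarithm in $\delta_m$ is unnecessary. With $N\asymp m^{1/(2s+1)}$, the same computation gives an error of at most $\tilde c\,m^{-s/(2s+1)}$ outside an event of probability $Ce^{-m^b}$.

### 5.2 Saturation

When $s>s^*$, one might hope that a different choice of level restores the rate $m^{-s/(2s+1)}$ that (1.2) gives in expectation. The next theorem shows that no choice does.

**Theorem 5.2.** *Let $K\ge1$, $\alpha\ge0$ and $s>s^*$. Let $j^*$ be the least integer with $2^{j^*d(2s^*+1)}\ge m$.*

*(i) For each $\beta>0$ there are $\tilde c,C$ such that every $\rho\in\mathcal M(\alpha,B)$ with $|f_\rho|_{\mathcal A^s}\le1$ satisfies*
$$\mathbb P\Big\{\|f_\rho-f_{\mathbf z,\Lambda_{j^*}}\|>\tilde c\,m^{-\frac{s^*}{2s^*+1}}\Big\}\le Cm^{-\beta}.$$

*(ii) For each large $m$ there is $\rho\in\mathcal M(\alpha,B_0)$ with $|f_\rho|_{\mathcal A^s}\le1$ and*
$$\mathbb P\Big\{\inf_{j\ge1}\|f_\rho-f_{\mathbf z,\Lambda_j}\|\ge c\,m^{-\frac{s^*}{2s^*+1}}\Big\}\ge c\,m^{-\frac{2(s-s^*)}{2s^*+1}}.$$

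**Proof.** Let $N:=2^{j^*d}$ and $h:=2^{-j^*}$, so that $N/m\asymp N^{-2s^*}$.

For (i), apply Theorem 2.1 with $\varepsilon=N^{-s}$ and $\eta=\tilde c\,m^{-s^*/(2s^*+1)}$. The second term in the definition of $\Gamma$ gives $\Gamma\le CN$, while $\log(\eta/\varepsilon)\ge c\log m$. Hence $H\ge c\,\tilde c^2\log m$, and it suffices to take $\tilde c$ large.

For (ii), place a single trap in a cube of $\Lambda_{j^*}$, with
$$(2u)^{-2K}=N,\qquad v=cN/m,\qquad\kappa=N^{-2s}u^{2K}.$$
We have $h^{d+\alpha}u^{1+\alpha}=2^{-1-\alpha}N^{-2s^*}$. So for small $c$ and large $m$ these parameters are admissible, and $32mv<N$. On the background, let $y$ be $0$ or $1$ with equal probability. Then $E_0(f_\rho)\le1$, $E_j(f_\rho)\le N^{-s}$ for $1\le j\le j^*$, and $E_j(f_\rho)=0$ for $j>j^*$. Thus $|f_\rho|_{\mathcal A^s}\le1$.

Lemma 3.1 with $n=k=1$ gives an event, depending only on the $x_i$, of probability at least $cm\kappa\asymp N^{-2(s-s^*)}$. On it, the squared error is at least $c_0v$ for all $1\le j\le j^*$ at once.

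It remains to treat the finer levels. Condition on the $x_i$, and fix a dyadic cube $Q_0$ on which the background density is at least $c$. For $j>j^*$, at least half of the cubes $I\in\Lambda_j$ in $Q_0$ contain at most $Cm/N$ points.

If such a cube is empty, the error on it equals $1/2$. If it contains $n_I\ge1$ points, the Paley–Zygmund inequality gives $|\bar y_I-\frac12|\ge\frac14n_I^{-1/2}$ with probability at least $3/16$. By (3.2), each of these cubes therefore contributes at least $c|I|N/m$ to the squared error with probability at least $3/16$, independently of the others.

By Hoeffding's inequality, the squared error at level $j$ is at least $cN/m$ except with conditional probability $\exp(-c2^{jd})$. For large $m$, these probabilities sum over $j>j^*$ to at most $1/2$. $\square$

## 6 Comparison with Assumption A

Assumption A implies Assumption S on every dyadic partition, with $L=2\sqrt{C_A}$, $v=0$ and $C_0=1$. Indeed, if $\sup_I|p|>L$, then (1.3) gives $\|p\chi_I\|\ge2\rho_X(I)^{1/2}$, and so $\|(|p|-1)_+\chi_I\|\ge\rho_X(I)^{1/2}$. Theorem 4.1 then yields the tail $Ce^{-cm\eta^2}$, with constants depending on $C_A$.

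A lower bound on the measure also suffices for (1.4), with no regularity at all. If $d\rho_X\ge c\,dx$, the equivalence of norms on $\Pi_K$ gives Assumption S on $\Lambda_j$ with $L=C\sqrt N$ and $v=0$. Case 2 of Theorem 4.1 then proves (1.4) for every $s$.

Finally, the traps of §3 are flat slabs, although a measure could also concentrate near a curved algebraic surface. For Assumption A, too, flat obstructions are the decisive ones. The corresponding fact for Markov's inequality on closed sets can be found in [11].

**Proposition 6.1.** *If Assumption A holds for $K=1$, then it holds for every $K$.*

**Proof.** Suppose that it fails for some $K$. Rescale a sequence of offending cubes to $X$. We obtain probability measures $\mu_n$ that satisfy (1.3) uniformly for affine functions, and polynomials $p_n\in\Pi_K$ with $[p_n]=1$ and $\int p_n^2\,d\mu_n\to0$.

Along a subsequence, $p_n$ converges, and for every dyadic cube $J$ the restriction of $\mu_n$ to $J$ converges weakly to a measure $\mu_J$ on $\bar J$. For affine $q$ we still have
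$$\mu_J(\bar J)\sup_Jq^2\le C_A\int q^2\,d\mu_J.\tag{6.1}$$

Some nonzero polynomial vanishes on $\operatorname{supp}\mu_X$. Let $p$ be one of least degree. By minimality, $\nabla p(x_0)\ne0$ at some $x_0\in\operatorname{supp}\mu_X$. For each $j$ there is $J\in\Lambda_j$ with $x_0\in\operatorname{supp}\mu_J$. The function $q(x)=\nabla p(x_0)\cdot(x-x_0)$ is $O(4^{-j})$ on $\operatorname{supp}\mu_J$, while $\sup_J|q|\ge c2^{-j}$. This contradicts (6.1) for large $j$. $\square$

Assumption A thus forbids any cube from having its mass concentrated in a thin slab, and it does not distinguish between degrees. Estimates in probability tolerate such cubes as long as they are light, and the degree determines how light they must be.

Our sharpness statements concern the worst case over $\mathcal M(\alpha,B)$ on uniform partitions. We do not claim that Assumption S is necessary for an individual marginal. The lower bounds do not apply to partitions refined locally so as to separate a spot from its slab.
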